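# Matrix denoising: the low-degree universality class of the rotationally invariant estimator

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the estimation of a random symmetric matrix $S$ of size $n$, with bounded norm and a limiting spectrum, from its sum with a Gaussian Orthogonal Ensemble noise. Without assuming any symmetry of the prior, we determine when the denoiser of Bun, Allez, Bouchaud and Potters is asymptotically at least as accurate as every polynomial estimator of fixed degree. It suffices that each cumulant tensor of $\sqrt n\,S$ lie within Euclidean distance $o(n)$ of an orthogonally invariant tensor. Under a Poincaré inequality this condition is also necessary. It is satisfied by extensive-rank Wishart matrices whose factors have i.i.d. entries with all moments, or i.i.d. isotropic log-concave columns. We then show that freeness and eigenvector delocalization are not sufficient. If the eigenvectors of $S$ form a randomly signed and permuted Walsh–Hadamard matrix, the large $n$ error of the best polynomial tends to zero as its degree grows, for every non-degenerate spectrum and every noise level.

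## I. Introduction

Matrix denoising is the task of estimating a large symmetric matrix $S$ from $Y=S+Z$, where $Z$ is an independent noise. When $S$ is built from a product $XX^T$ of extensive rank, it is the simplest form of the matrix factorization problem. The reference estimator is that of Bun, Allez, Bouchaud and Potters (BABP) [1], which modifies the eigenvalues of $Y$ and keeps its eigenvectors. For Gaussian noise and an orthogonally invariant prior it is asymptotically Bayes-optimal [2,3].

Semerjian [4] recovered this estimator, for invariant priors, as the limit of the optimal polynomial estimators of degree $D$, with $D\to\infty$ after $n\to\infty$. He conjectured that it remains optimal for priors that are only "invariant enough", and left the meaning of these words open. He named asymptotic freeness as a minimal requirement. In support of the conjecture he pointed to the delocalization of eigenvectors and to the universality of Approximate Message Passing (AMP). For Wishart signals with symmetric i.i.d. factors he proved universality at degree 2 and gave evidence at degree 3.

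Later work has studied the phase diagram of the Wishart model by numerical and statistical physics methods [5], and the case of non-Gaussian noise [6,7]. Sharp results on polynomial estimators exist for signals of rank one [8,9]. We know of no criterion that delimits the universality class of the BABP denoiser.

This paper gives such a criterion for Gaussian noise and polynomials of arbitrary fixed degree. The relevant notion of invariance is the distance from the cumulant tensors of the signal to the invariant tensors. The criterion is sufficient for every prior with bounded norm and a limiting spectrum, and it is necessary if the prior also satisfies a Poincaré inequality. For Wishart matrices it can be checked in a few lines.

We also show that the class is smaller than the usual indicators of universality suggest. Randomized Hadamard matrices are a standard substitute for Haar matrices, both for producing freeness [10] and in AMP and related first-order methods [11–13]. In the denoising problem this substitution fails completely: polynomials of large fixed degree remove almost all of the noise.

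The method is to study the commutator $[Y,S]$, which the posterior mean does not predict at all when the prior is invariant. Its role resembles that of Voiculescu's liberation gradient [14]. We bound its polynomial projection with the argument of Schramm and Wein [15]. For the converse we iterate a Poincaré inequality, as in the theory of higher-order concentration [16]. The estimator in the Hadamard case averages subgraph counts over a large family of graphs, an idea borrowed from graph matching [17,18].

Section II states the results. Section III reduces optimality to a property of the commutator, and Sec. IV expresses this property in terms of cumulants. Sections V and VI treat the Wishart and Hadamard priors, and Sec. VII concludes. A combinatorial lemma is proved in the Appendix.

## II. Main results

### A. Assumptions

Throughout, $Y=S+Z$ takes values in the space $\mathrm{Sym}_n$ of real symmetric matrices. The noise is independent of $S$ and drawn from the Gaussian Orthogonal Ensemble (GOE). Its entries have variance $\Delta/n$ off the diagonal and $2\Delta/n$ on it, with $\Delta>0$ fixed.

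We write $|\cdot|$ for the Euclidean norm of a matrix or tensor, summing over all its entries. We set
$$s=\sqrt n\,S,\qquad z=\sqrt n\,Z,\qquad y=\sqrt n\,Y.$$
Thus $z$ is an isotropic Gaussian vector of variance $2\Delta$ in $(\mathrm{Sym}_n,|\cdot|)$. Gradients refer to this Euclidean structure.

For random matrices let $\langle A,B\rangle=\mathbb E\,\mathrm{tr}(AB^T)$, where $\mathrm{tr}=\frac1n\mathrm{Tr}$, and let $\|\cdot\|$ be the associated norm. Let $\Pi_D$ project each entry orthogonally onto the polynomials of degree at most $D$ in the entries of $Y$. For $D\ge1$ the least mean square error (MSE) at degree $D$ is
$$\mathrm{MMSE}^{(n,D)}=\|S-\Pi_DS\|^2=\|Z\|^2-\|\Pi_DZ\|^2. \tag{1}$$

Our standing assumption is the following.

**(A)** The empirical eigenvalue distribution of $S$ converges weakly, in probability, to a law $\mu_S$. There is a constant $L$ such that $\mathbb P(\|S\|_{\rm op}>L)=O(n^{-a})$ for every $a$. Each moment of $\|S\|_{\rm op}$ is bounded by a power of $n$.

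The same norm bounds then hold for $Y$, with $L_Y=L+3\sqrt\Delta$. We put $I=[-L_Y,L_Y]$. One implication below needs a further assumption.

**(P)** For every $D$ there is a constant $C_D$, independent of $n$, such that $\mathrm{Var}f(s)\le C_D\,\mathbb E|\nabla f(s)|^2$ for all polynomials $f$ of degree at most $D$.

This assumption replaces the fluctuation hypothesis of [4]. With (A), it implies that each $\mathrm{Tr}(S^p)$ has bounded variance. It holds whenever $s$ satisfies a Poincaré inequality uniformly in $n$. Examples are uniformly log-concave laws and their images under uniformly Lipschitz maps.

### B. The BABP denoiser

Let $\mu_Y$ be the free convolution of $\mu_S$ with the semicircle law of variance $\Delta$. Its Cauchy transform $g(w)=\int\mu_Y(d\lambda)/(w-\lambda)$ is bounded by $\Delta^{-1/2}$ and extends continuously to the real axis from each half-plane [19]. Write $g(\lambda-i0)=h(\lambda)+i\pi\rho_Y(\lambda)$, where $\rho_Y$ is the density of $\mu_Y$. The BABP denoiser is $Y-2\Delta h(Y)$, and its limiting error is [2–4]
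$$\mathrm{MSE}_{\rm BABP}=\Delta-4\Delta^2\int h^2\,d\mu_Y. \tag{2}$$

Polynomials in the matrix $Y$ approach this error under (A), as recalled in Sec. III C. We therefore say that **BABP is optimal at low degree** if
$$\liminf_{n\to\infty}\mathrm{MMSE}^{(n,D)}\ge\mathrm{MSE}_{\rm BABP}\qquad\text{for every fixed }D.$$
Equivalently, the limit $n\to\infty$ followed by $D\to\infty$ gives $\mathrm{MSE}_{\rm BABP}$. This is the notion of optimality used in [4].

### C. Characterization of the universality class

Let $K_p\in(\mathbb R^n)^{\otimes2p}$ be the tensor of joint cumulants $\kappa(s_{i_1j_1},\dots,s_{i_pj_p})$. Let $\overline K_p$ be the average of $O^{\otimes2p}K_p$ over the Haar measure of the orthogonal group. It is the invariant tensor closest to $K_p$. Define
$$\delta_p=\frac1n\,|K_p-\overline K_p|,\qquad \Omega=YS-SY,\qquad \omega_D=\|\Pi_D\Omega\|.$$

**Theorem 1.** *Assume (A), and consider the following statements.*

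1. *BABP is optimal at low degree.*
2. *For every $D$, $\omega_D\to0$ as $n\to\infty$.*
3. *For every $p\ge1$, $\delta_p\to0$ as $n\to\infty$.*

*Statements 1 and 2 are equivalent, and statement 3 implies both. If (P) also holds, all three are equivalent.*

Statement 3 does not involve the noise. Under (P), optimality at one noise level therefore implies optimality at all of them. Statement 3 is also stable under sums of independent signals, because cumulants are additive.

Some assumption such as (P) is needed for the converse. Take $S$ from the GOE, except that with probability $1/\log n$ it is a fixed diagonal matrix with balanced entries $\pm1$. The rare event does not affect statement 1, but it makes $\delta_2$ diverge.

### D. Wishart priors

Let $x_1,\dots,x_r$ be independent copies of a centered vector $x\in\mathbb R^n$ with identity covariance, and let
$$S=\frac1{\sqrt{nr}}\sum_{\mu=1}^r\left(x_\mu x_\mu^T-\mathbb 1\right),\qquad \frac nr\to\alpha\in(0,\infty).$$
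Denote by $\kappa_m(x)$ the cumulant tensor of order $m$ of $x$.

**Corollary 2.** *If (A) holds and $|\kappa_m(x)|=o(n^{m/4})$ for every $m\ge3$, then BABP is optimal at low degree. Both hypotheses hold in each of the following cases.*

*(a) The coordinates of $x$ are i.i.d., with a fixed law having all moments.*

*(b) The coordinates are i.i.d., equal to $\pm\rho^{-1/2}$ with probability $\rho/2$ each and to $0$ otherwise, and $n\rho^2\to\infty$.*

*(c) The law of $x$ is log-concave.*

*If in (b) $n\rho^2$ tends instead to a finite positive limit, BABP is not optimal at low degree.*

Case (a) is the optimality statement conjectured in [4] for Gaussian noise and estimators of finite degree. It needs no symmetry of the entries.

### E. Hadamard eigenvectors

Let $n=2^b$, and let $H_{x,k}=n^{-1/2}(-1)^{x\cdot k}$, for $x,k\in\mathbb F_2^b$, be the Walsh–Hadamard matrix. Set
$$S=U\Lambda U^T,\qquad U=\Sigma PHP'. \tag{3}$$
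Here $\Sigma$ is diagonal with uniform random signs, $P$ and $P'$ are uniform permutation matrices, and $\Lambda$ is a random diagonal matrix. The four are independent.

**Theorem 3.** *Let $S$ be given by (3). Suppose that $\Lambda$ satisfies (A) and that $\mu_S$ has variance $\sigma^2>0$. For every $\Delta>0$ one has $\mathrm{MSE}_{\rm BABP}>0$, whereas for all sufficiently large $D$,*
$$\limsup_{n=2^b\to\infty}\mathrm{MMSE}^{(n,D)}\le D^{-D/3}.$$

All entries of $U$ have modulus $n^{-1/2}$, and this ensemble belongs to the AMP universality class of [12]. Since the GOE is invariant, the traces of all words in $S$ and $Z$ have exactly the same joint law as for a Haar distributed $U$. No hypothesis on such traces can therefore exclude this example. This includes freeness and the fluctuation hypothesis of [4].

## III. Optimality and the commutator

### A. Two facts on polynomials

For a polynomial $f$, apply Jensen's inequality to the average over $s$, then expand $z\mapsto\mathbb E_sf(s+z)$ in Hermite polynomials. As in [15], this gives
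$$\mathbb E f(y)^2\ge\sum_{p\ge0}\frac{(2\Delta)^p}{p!}\,|\mathbb E\nabla^pf(y)|^2. \tag{4}$$

Now let $F$ be a matrix whose entries are polynomials of bounded degree, with $\|F\|$ bounded. By (4), the expected derivatives of its entries are bounded by a power of $n$. The moments of $y$ are bounded in the same way. Downward induction on the degree then gives such bounds for the coefficients of $F$, and hence for $\mathbb E|F|^4$. Hölder's inequality and (A) imply that for every fixed $a$, uniformly in $F$,
$$\mathbb E\left[\mathbb 1(\|Y\|_{\rm op}>L_Y)\,\|Y\|_{\rm op}^a\,\mathrm{tr}(FF^T)\right]\to0. \tag{5}$$

For a real polynomial $q(\lambda,\lambda')=\sum q_{ab}\lambda^a\lambda'^b$, put $q\#F=\sum q_{ab}Y^aFY^b$. In an eigenbasis of $Y$ this operation multiplies the entry $(i,j)$ by $q(\lambda_i,\lambda_j)$. It is thus symmetric for $\langle\cdot,\cdot\rangle$. For $F$ of bounded degree, (5) gives
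$$\|q\#F\|\le\Big(\sup_{I^2}|q|+o(1)\Big)\|F\|. \tag{6}$$
Note that $\Omega=ZY-YZ=(\lambda'-\lambda)\#Z$.

### B. The noise in the eigenbasis of the observation

By asymptotic freeness [20], the expected normalized traces of words in $S,Z$ converge to those of free variables $\mathsf s,\mathsf z$, with trace $\tau$. The variable $\mathsf z$ is semicircular. For every word $W$ it satisfies
$$\tau(\mathsf zW)=\Delta\sum_{W=W_1\mathsf zW_2}\tau(W_1)\tau(W_2). \tag{7}$$

Put $\mathsf y=\mathsf s+\mathsf z$. Let $\nu$ be the joint spectral measure, in the vector $\mathsf z$, of left and right multiplication by $\mathsf y$. It is a positive measure on $I^2$ of mass $\Delta$, with moments $\tau(\mathsf z\mathsf y^a\mathsf z\mathsf y^b)$. For every polynomial $q$ we have
$$\|q\#Z\|^2\to\int q^2\,d\nu. \tag{8}$$

**Lemma 4.** *The diagonal has mass $\nu(\lambda=\lambda')=\Delta-\mathrm{MSE}_{\rm BABP}$.*

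*Proof.* Let $R=(w-\mathsf y)^{-1}$ and $R'=(w'-\mathsf y)^{-1}$, with traces $g$ and $g'$. Apply (7) to their series expansions and continue analytically. This gives $\tau(\mathsf zR)=\Delta g^2$ and
$$\tau(\mathsf zR\mathsf zR')=\Delta gg'+\Delta(g+g')\,\tau(\mathsf zRR').$$
Since $RR'=(R-R')/(w'-w)$,
$$\int\frac{\nu(d\lambda,d\lambda')}{(w-\lambda)(w'-\lambda')}=\Delta gg'+\Delta^2(g+g')^2\,\frac{g-g'}{w'-w}.$$
Take $w=t-i\eta$ and $w'=t+i\eta$, multiply by $\eta/\pi$, and integrate over $t\in\mathbb R$:
$$\int\frac{2i\eta}{\lambda-\lambda'+2i\eta}\,d\nu=\frac{\eta\Delta}\pi\int|g|^2\,dt+\frac{4\Delta^2}\pi\int(\mathrm{Re}\,g)^2\,\mathrm{Im}\,g\;dt.$$
Let $\eta\downarrow0$. The integrand on the left is bounded by 1 and tends to the indicator of the diagonal. On the right, $|g|\le\min(\Delta^{-1/2},1/\mathrm{dist}(t,I))$. Dominated convergence gives the limit $4\Delta^2\int h^2d\mu_Y$. ∎

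Thus $\mathrm{MSE}_{\rm BABP}$ is the mass of $\nu$ off the diagonal. Freeness gives $\int(\lambda-\lambda')^2d\nu=2\Delta\,\mathrm{Var}(\mu_S)$. This proves the positivity asserted in Theorem 3.

### C. Equivalence of statements 1 and 2

*Statement 2 implies statement 1.* For an integer $\ell$ let
$$k_\ell(\lambda,\lambda')=\left(1-\frac{(\lambda-\lambda')^2}{4L_Y^2}\right)^\ell.$$
We have $1-k_\ell=(\lambda'-\lambda)q_\ell$ for a polynomial $q_\ell$. Hence
$$Z=k_\ell\#Z+q_\ell\#\Omega.$$
Let $F$ have degree at most $D$ and norm 1. Then $q_\ell\#F$ has degree at most $D+2\ell$, so
$$\langle Z,F\rangle=\langle k_\ell\#Z,F\rangle+\langle\Omega,q_\ell\#F\rangle\le\|k_\ell\#Z\|+\omega_{D+2\ell}\,\|q_\ell\#F\|.$$
By (6) and statement 2, the last term tends to zero uniformly in $F$. By (8),
$$\limsup_n\|\Pi_DZ\|^2\le\int k_\ell^2\,d\nu.$$
As $\ell\to\infty$ the right side decreases to the mass of the diagonal. Lemma 4, equation (1) and $\|Z\|^2\to\Delta$ give statement 1.

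*Statement 1 implies statement 2.* For a polynomial $\varphi$ in one variable, (7) gives $\tau(\mathsf z\varphi(\mathsf y))=2\Delta\int h\varphi\,d\mu_Y$; see [4, Sec. IV]. Therefore
$$\|Z-\varphi(Y)\|^2\to\mathrm{MSE}_{\rm BABP}+\int(\varphi-2\Delta h)^2\,d\mu_Y. \tag{9}$$
The last integral can be made arbitrarily small.

Let $A=\Pi_D\Omega$, which is antisymmetric, and let $B=AY-YA$. The matrix $B$ is symmetric, has degree at most $D+1$, and satisfies
$$\langle\varphi(Y),B\rangle=0,\qquad\langle Z,B\rangle=\langle\Omega,A\rangle=\omega_D^2.$$
By (6), $\|B\|^2\le5L_Y^2\omega_D^2$ for large $n$. The estimator $Y-\varphi(Y)-B/(5L_Y^2)$ of $S$ thus has error at most
$$\|Z-\varphi(Y)\|^2-\frac{\omega_D^2}{5L_Y^2}.$$
If $\limsup_n\omega_D>0$, a suitable fixed $\varphi$ makes this smaller than $\mathrm{MSE}_{\rm BABP}$ by a positive constant along a subsequence. This contradicts statement 1. ∎

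## IV. The commutator and the cumulants

### A. Infinitesimal rotations

For $i\ne j$ let $J=J^{ij}=e_ie_j^T-e_je_i^T$, and define
$$X_{ij}f(y)=\frac{d}{dt}f(e^{tJ}ye^{-tJ})\Big|_{t=0}.$$
This is differentiation along the vector field $Jy-yJ$, which has zero divergence. Its Euclidean scalar product with $z$ is $2n\Omega_{ij}$. Gaussian integration by parts gives, for every polynomial $f$,
$$\mathbb E[\Omega_{ij}f(y)]=\frac\Delta n\,\mathbb E[X_{ij}f(y)]. \tag{10}$$

Let $J^{ij}K_p$ denote the derivative of $(e^{tJ})^{\otimes2p}K_p$ at $t=0$. We claim that
$$\mathbb E[X_{ij}f(y)]=\sum_{p\ge1}\frac1{p!}\,\big(\mathbb E\nabla^pf(y)\big)\cdot(J^{ij}K_p), \tag{11}$$
where the dot is the Euclidean scalar product. It is enough to check this for the formal series $f(y)=e^{u\cdot y}$, whose coefficients in $u$ are the monomials. In that case
$$\mathbb E e^{u\cdot y}=\exp\Big(\Delta|u|^2+\sum_p\frac{K_p\cdot u^{\otimes p}}{p!}\Big).$$
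Rotating $y$ rotates each $K_p$ and leaves the noise term unchanged. Differentiating, and using $\nabla^pe^{u\cdot y}=u^{\otimes p}e^{u\cdot y}$, gives (11).

To sum over the planes $(i,j)$ we use the Casimir operator $-\sum_{i<j}(J^{ij})^2$ on $(\mathbb R^n)^{\otimes2p}$. For $n>4p$, the irreducible components of this space are labelled by Young diagrams $\lambda$ with an even number $m\le2p$ of boxes. The Casimir eigenvalue is $\sum_a\lambda_a(\lambda_a+n-2a)$ [21]. The empty diagram corresponds to the invariant tensors. For the other diagrams the eigenvalue lies between $m(n-m)$ and $m(n+m-2)$, hence in $[n,3pn]$. It follows that
$$n^3\delta_p^2\le\sum_{i<j}|J^{ij}K_p|^2\le3p\,n^3\delta_p^2. \tag{12}$$

### B. Sufficiency of the cumulant condition

Insert (11) into (10), and apply the Cauchy–Schwarz inequality together with (4). For $f$ of degree at most $D$,
$$\mathbb E[\Omega_{ij}f]^2\le\frac{\Delta^2}{n^2}\,\mathbb E[f^2]\,\sum_{p=1}^D\frac{|J^{ij}K_p|^2}{p!\,(2\Delta)^p}.$$
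Take $f=\Pi_D\Omega_{ij}$ and use $\omega_D^2=\frac2n\sum_{i<j}\mathbb E(\Pi_D\Omega_{ij})^2$. With (12) we obtain, for $n>4D$,
$$\omega_D^2\le6\Delta^2\sum_{p=1}^D\frac{\delta_p^2}{(p-1)!\,(2\Delta)^p}. \tag{13}$$
Hence statement 3 implies statement 2.

### C. Necessity

Assume (P). Conditioning on $s$ and using the Gaussian Poincaré inequality shows that $y$ satisfies (P) with constant $C_D+2\Delta$.

For a symmetric tensor $T\in\mathrm{Sym}_n^{\otimes p}$ there is a polynomial $f_T$ of degree at most $p$ such that
$$\nabla^pf_T=T,\qquad\mathbb E\nabla^qf_T(y)=0\quad\text{for }0\le q<p.$$
This Appell polynomial is obtained by choosing the coefficients in decreasing order of degree. Applying the Poincaré inequality $p$ times gives
$$\mathbb Ef_T^2\le(C_p+2\Delta)^p\,|T|^2. \tag{14}$$

Take $T=J^{ij}K_p$. Equations (10) and (11) give $\mathbb E[\Omega_{ij}f_T]=\Delta|T|^2/(n\,p!)$. We bound the projection of $\Omega_{ij}$ below by its component along $f_T$, sum over $i<j$, and use (12):
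$$\omega_p^2\ge\frac{2\Delta^2}{(p!)^2\,(C_p+2\Delta)^p}\,\delta_p^2.$$
Thus statement 2 implies statement 3, which completes the proof of Theorem 1. ∎

## V. Example: Wishart signals

We now prove Corollary 2.

*The general condition.* We have $K_1=0$. For $p\ge2$, $K_p$ is $r^{1-p/2}$ times the $p$-th cumulant tensor of $xx^T$. By the Leonov–Shiryaev formula [22], the latter is a sum over the partitions of the $2p$ indices that connect the $p$ pairs. A partition contributes the tensor product of the $\kappa_{|B|}(x)$ over its blocks $B$.

Partitions with a singleton contribute zero. Pairings contribute invariant tensors, since $\kappa_2(x)=\mathbb 1$. As $|\kappa_2(x)|=n^{1/2}$, every other partition contributes a tensor of norm
$$\prod_B|\kappa_{|B|}(x)|=o(n^{p/2}).$$
Hence $K_p$ is within $o(n)$ of an invariant tensor, and Theorem 1 applies.

*Cases (a) and (b).* Here $|\kappa_m(x)|$ is $O(\sqrt n)$ and $O(\sqrt n\,\rho^{1-m/2})$ respectively. Both are $o(n^{m/4})$ for $m\ge3$. The spectrum converges by the Marchenko–Pastur theorem in its Lindeberg form [23].

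For the norm, let $X$ be an $n\times r$ matrix with independent centered entries of variance at most 1 and modulus at most $\beta$. By [24],
$$\mathbb P\big(\|X\|_{\rm op}>C\sqrt{n+r}+t\big)\le(n+r)\,e^{-ct^2/\beta^2},$$
with absolute constants. In (b) we apply this with $\beta=O(n^{1/4})$ and $t=\sqrt n$. In (a) we first truncate the entries at $n^{1/4}$. The probability that this changes $X$, and the mean of a truncated entry, are both smaller than any power of $n$. This proves (A).

*Case (c).* The spectrum converges by [25], and $\|X\|_{\rm op}=O(\sqrt n)$ with probability at least $1-e^{-c\sqrt n}$ by [26]. Log-concave laws have exponential tails, so (A) holds.

The vector $x$ has Poincaré constant $C_x=O(\log n)$ [27]. Let $f_T$ be its Appell polynomial of degree $m-1$. The generating function argument used for (11) gives
$$\kappa_m(x)\cdot(e_i\otimes T)=(m-1)!\,\mathbb E[x_if_T(x)].$$
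As in (14), we deduce $|\kappa_m(x)|^2\le n\,((m-1)!)^2C_x^{m-1}=o(n^{m/2})$.

*The critical density.* Suppose that $n\rho^2$ has a finite positive limit. Assumption (A) holds as in (b). Define $F_{ii}=0$ and, for $i\ne j$,
$$F_{ij}=\frac1n\sum_{w\ne i,j}y_{iw}^3\,y_{jw}.$$
Let $M$ be the off-diagonal part of the matrix $(y_{ij}^3/\sqrt n)$. Its norm $\|M\|$ is bounded, because $\mathbb Ey_{12}^6$ is bounded. Since $|F|\le2\|Y\|_{\rm op}|M|$, equation (5) shows that $\|F\|$ is bounded.

We have $X_{ij}y_{iw}=y_{jw}$ and $X_{ij}y_{jw}=-y_{iw}$. Equation (10) then gives
$$\langle\Omega,F\rangle=-(\Delta+o(1))\,\mathbb E\big[y_{13}^4-3y_{13}^2y_{23}^2\big]=-(\Delta+o(1))\,\frac{\rho^{-2}-3\rho^{-1}}r.$$
This has a nonzero limit. Hence $\omega_4\not\to0$, and BABP is not optimal at low degree. ∎

## VI. Non-universality for Hadamard eigenvectors

For the prior (3),
$$s_{ij}=\varepsilon_i\varepsilon_j\,\psi(x_i+x_j),\qquad\psi(a)=n^{-1/2}\sum_k\lambda_k(-1)^{a\cdot k}.$$
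The $\varepsilon_i$ are random signs, $i\mapsto x_i$ is a uniform bijection onto $\mathbb F_2^b$, and the $\lambda_k$ are exchangeable.

The idea of the proof is as follows. Suppose that the $v$ vertices of a graph are exchanged in pairs by a symmetry. With probability about $n^{1-v/2}$, this symmetry acts on their random labels as a translation. The edges then carry equal values of $\psi$ in pairs. A tensor with $n^v$ entries of this size has norm of order $n$, which is the critical scale of Theorem 1. Each such graph gives a weak estimate of the signal, and there are enough graphs to overcome any noise.

### A. The estimators

Fix a large even integer $d$. It is an absolute constant, whose required size is determined here and in the Appendix. Let $v$ be large and even. Take a simple $d$-regular graph on $\{1,\dots,v/2\}$ whose adjacency eigenvalues, apart from the largest, have modulus at most $d/20$. By Friedman's theorem [28], the fraction of $d$-regular graphs with this property tends to 1 as $v\to\infty$.

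Form the bipartite double cover. It has vertices $(a,0)$ and $(a,1)$, and an edge $\{(a,0),(a',1)\}$ whenever $a$ and $a'$ are adjacent. Add a triangle on $\{1,2,3\}\times\{0\}$ and another on $\{1,2,3\}\times\{1\}$. Call the resulting graph $G=(V,E)$.

All degrees in $G$ are $d$ or $d+2$, hence even. Exchanging the two sides is an automorphism with no fixed vertex or edge. Choose a root edge $e=\{o_1,o_2\}$ with $\deg o_1=d+2$ and $\deg o_2=d$. No automorphism exchanges its endpoints.

The graph has two expansion properties.

**(G1)** At least $\frac d2|A|(1-|A|/v)$ edges leave any vertex set $A$.

**(G2)** Any set $A$ with $|A|\le v/1000$ has at least $100|A|$ neighbors.

It suffices to check these in the double cover. Property (G1) follows from its spectral gap. For (G2), let $A'$ be the set of neighbors of a nonempty $A$. The spectral decomposition gives
$$d|A|\le\frac{2d|A||A'|}v+\frac d{20}\sqrt{|A||A'|},$$
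which is impossible if $|A'|<100|A|$.

Let $\mathcal G_v$ contain one such graph from each isomorphism class. There are at least $c^vv^{dv/4}$ labelled base graphs, with $c=c(d)>0$ [29]. Each class arises from at most $v!$ of them. Therefore
$$|\mathcal G_v|\ge c^v\,v^{(d/4-1)v}. \tag{15}$$

For $G\in\mathcal G_v$ and $i\ne j$ define
$$b_G(y)_{ij}=n^{-(v-2)/2}\sum_{\substack{\phi:V\to[n]\text{ injective}\\ \phi(o_1)=i,\ \phi(o_2)=j}}\ \prod_{\{u,w\}\in E\setminus\{e\}}y_{\phi(u)\phi(w)}.$$
These are permutation equivariant polynomials of the kind described in [4]. Their degree is $D=|E|-1=dv/2+5$. From now on $b_G$ denotes the entry $(1,2)$, and $n\to\infty$ with $v$ fixed.

### B. Expansion of the moments

By exchangeability, $\mathbb E\prod_i\lambda_{k_i}$ depends only on which indices $k_i$ coincide. Möbius inversion writes it as $\sum_\pi w_n(\pi)$, summed over the partitions $\pi$ on whose blocks $k_i$ is constant. By (A), $w_n(\pi)$ converges to the product, over the blocks $B$, of the classical cumulants of $\mu_S$ of order $|B|$. Summing the characters gives
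$$\mathbb E\prod_i\psi(a_i)=\sum_\pi w_n(\pi)\,n^{-\mathrm{pen}(\pi)}\prod_{B\in\pi}\mathbb 1\Big(\sum_{i\in B}a_i=0\Big), \tag{16}$$
where
$$\mathrm{pen}(\pi)=\sum_{B\in\pi}\frac{|B|-2}2.$$
In particular $\mathbb Es_{12}^2\to\sigma^2$.

We apply (16) to two moments. In each we average over the root indices, which turns the sums into sums over labellings by $\mathbb F_2^b$. The signs $\varepsilon_i$ can be absorbed into the noise and then cancel, because the degrees are even.

**One graph.** For $\mathbb E[s_{12}b_G]$, put $\Gamma=G$. A *configuration* is a partition $\pi$ of the edges of $\Gamma$. We set $\theta=\emptyset$.

**Two graphs.** For $\mathbb E[b_Gb_{G'}]$, let $\Gamma$ be the disjoint union of $G$ and $G'$. A configuration has two parts. The first is a partial matching $\theta$ between $V$ and $V'$, which records the equal labels and contains $\{o_1,o_1'\}$ and $\{o_2,o_2'\}$. The second is a partition $\pi$ of the edges of $\Gamma$ with $\{e,e'\}$ as a block. That block is a convention and carries no weight. A noise variable can occur at most once in each graph, so the noise contributes only through pairs of non-root edges identified by $\theta$. We count these pairs as blocks too. Their limiting weight is $\sigma^2+\Delta$ instead of $\sigma^2$.

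In both cases, regard edges and matched pairs as vectors in $\mathbb F_2^{V(\Gamma)}$. Let $C$ be the subspace spanned by the pairs in $\theta$ and by the sums $\sum_{f\in B}f$, for $B\in\pi$. Put $k=\dim C$ and $N=|V(\Gamma)|$. Exactly $n^{N-k}$ labellings satisfy the relations in $C$.

Call a configuration *admissible* if the only vectors of weight two in $C$ are those of $\theta$. In that case all but a fraction $O(1/n)$ of these labellings have precisely the coincidences $\theta$. Otherwise none does. An admissible partition has no singleton, so $\mathrm{pen}\ge0$.

Each moment is therefore a finite sum over admissible configurations. A configuration contributes a convergent coefficient times $n^\gamma$, where
$$\gamma=\frac v2-1-k-\mathrm{pen}\quad\text{(one graph)},\qquad\gamma=v-k-\mathrm{pen}\quad\text{(two graphs)}. \tag{17}$$

Let $\xi_u$ be the image of the vertex $u$ in $W=\mathbb F_2^{V(\Gamma)}/C$. For an edge $f=\{u,w\}$ put $\xi(f)=\xi_u+\xi_w$, called its *sum*. The map $\xi$ is injective on each component of $\Gamma$, and the edge sums in each block add up to zero. All vectors of $C$ have even weight, so parity is well defined on $W$. Vertices are odd and edge sums are even.

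The next lemma is proved in the Appendix.

**Lemma 5.** *Suppose that an admissible configuration satisfies $k+\mathrm{pen}\le N/2$. For each component $G$ of $\Gamma$ there are a component $G^*$ and a vector $a\in W$ such that*
$$\xi(V(G))+a=\xi(V(G^*)),$$
*with $a\ne0$ if $G^*=G$.*

By (17), the lemma applies to every configuration with $\gamma\ge0$.

### C. The dominant configurations

Let $\mathcal P(G)$ be the set of pairings of $E$ obtained as follows. Take an involutive automorphism $u\mapsto\bar u$ without fixed vertices. Pair each edge $f\ne\bar f$ with $\bar f$, and pair the edges of the form $\{u,\bar u\}$ among themselves. By construction of $G$, the number $\iota(G)=|\mathcal P(G)|$ is at least 1.

**Lemma 6.** *For $G,G'\in\mathcal G_v$,*
$$\mathbb E[s_{12}b_G]\to\iota(G)\,\sigma^{D+1},$$
$$\mathbb E[b_Gb_{G'}]\to\iota(G)\iota(G')\,\sigma^{2D}+\mathbb 1(G=G')\,\mathcal A_G\,(\sigma^2+\Delta)^D,$$
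*where $0\le\mathcal A_G\le(d+2)^v$.*

*Proof. One graph.* Suppose that $\gamma\ge0$. By Lemma 5, $\xi(V)$ is invariant under translation by some $a\ne0$. This defines an involution $u\mapsto\bar u$ without fixed vertices. The space $W$ is spanned by $a$ and one point of each pair. Hence $\dim W\le v/2+1$, and $\gamma\le0$.

Equality forces $\mathrm{pen}=0$ and the linear independence of these $v/2+1$ vectors. Two distinct edges then have the same sum only if the involution exchanges them, or if both have the form $\{u,\bar u\}$. Since all blocks are pairs, the involution is an automorphism and $\pi\in\mathcal P(G)$.

Conversely, let $\pi\in\mathcal P(G)$. Then $C$ is contained in the space $C_1$ of unions of an even number of pairs $\{u,\bar u\}$. This space has dimension $v/2-1$, and its weights are multiples of four. So $\pi$ is admissible with $\gamma\ge0$, and hence $\gamma=0$. Its limiting coefficient is $\sigma^{|E|}$. This proves the first limit.

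*Two graphs.* Suppose again that $\gamma\ge0$. Lemma 5 leaves two cases.

*First case: $\xi(V')=\xi(V)+a$ for some $a$.* Since $\xi_{o_1'}=\xi_{o_1}$, the vector $a$ lies in the span of $\xi(V)$. Hence $\dim W\le v$ and $\gamma\le0$.

Equality forces $\mathrm{pen}=0$ and the independence of $\xi(V)$. Distinct pairs of vertices of $V$ then have distinct sums, and the translation preserves sums. Each block must therefore consist of an edge and its translate. The translation is thus an isomorphism $G\to G'$ sending $e$ to $e'$. By the choice of degrees it sends $o_1$ to $o_1'$, so $a=0$.

The configuration is determined by this isomorphism, which exists only if $G=G'$. Exploring the connected graph from its root shows that there are at most $(d+2)^v$ such isomorphisms. Each such configuration has limiting coefficient $(\sigma^2+\Delta)^D$.

*Second case: $\xi(V)$ and $\xi(V')$ are invariant under nonzero translations $a$ and $a'$.* Each set spans a space of dimension at most $v/2+1$. Both spans contain $\xi_{o_1}$ and $\xi_{o_2}$, which are distinct and odd, hence independent. Again $\dim W\le v$ and $\gamma\le0$.

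Equality forces $\mathrm{pen}=0$. It also forces both spans to have dimension $v/2+1$, and their intersection to be $\{0,\xi_{o_1},\xi_{o_2},\xi(e)\}$. By parity, $\theta$ matches only the roots, and a block joining the two graphs consists of edges of sum $\xi(e)$.

As for one graph, every edge $f$ of $G$ with $\xi(f)\notin\{a,\xi(e)\}$ is then paired with $\bar f$. The edges of sum $a$ are fixed by the involution. If $\xi(e)=a$, the involution would be an automorphism exchanging $o_1$ and $o_2$, which is impossible. So $\xi(e)\ne a$, and the only pairs of vertices of $V$ with sum $\xi(e)$ are $e$ and $\bar e$.

The pair $\bar e$ is an edge. Otherwise $E\setminus\{e\}$ would be invariant under the involution, and so would its set $\{o_1,o_2\}$ of odd-degree vertices, giving $\xi(e)=a$. The same statements hold in $G'$. Since $\{e,e'\}$ is a block, $\{\bar e,\bar e'\}$ must be a block too.

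Thus $\pi$ comes from a unique element of $\mathcal P(G)\times\mathcal P(G')$, by replacing the blocks $\{e,\bar e\},\{e',\bar e'\}$ with $\{e,e'\},\{\bar e,\bar e'\}$.

Conversely, take such a $\pi$, with $\theta$ matching only the roots. Then $C$ lies in the sum of $C_1$, its analogue $C_1'$, and the span of the two root pairs. This sum has dimension at most $v$. Its vectors of weight two are found by counting the root pairs they use:

- With no root pair, the weight is a multiple of four.
- With both, the weight is at least two in each graph.
- With one, the weight is odd in each graph, and equals one there only if the corresponding component in $C_1$ or $C_1'$ vanishes.

So the configuration is admissible with $\gamma\ge0$, and hence $\gamma=0$. Its limiting coefficient is $\sigma^{2D}$. ∎

### D. The mean square error

Put $\beta_G=b_G/(\iota(G)\sigma^{D-1})$. By Lemma 6, $\mathbb E[s_{12}\beta_G]\to\sigma^2$, and $\mathbb E[\beta_G\beta_{G'}]\to\sigma^2$ for $G\ne G'$. The errors $\beta_G-s_{12}$ are therefore asymptotically orthogonal. Each has limiting second moment at most $\sigma^2(d+2)^v(1+\Delta/\sigma^2)^D$.

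For $i<j$, estimate $S_{ij}$ by $n^{-1/2}$ times the average of the corresponding $\beta_G$ over $\mathcal G_v$, and complete by symmetry. Every diagonal entry of $S$ equals $\mathrm{tr}\,\Lambda$, so the mean of $\mu_S$ estimates it with vanishing error. Hence
$$\limsup_n\mathrm{MMSE}^{(n,D)}\le\frac{\sigma^2(d+2)^v(1+\Delta/\sigma^2)^D}{|\mathcal G_v|}.$$
By (15) and $D=dv/2+5$, the right side is at most
$$\exp\Big[-\Big(\frac12-\frac2d\Big)D\log D+O(D)\Big].$$
The large degrees $D$ obtained in this way form an arithmetic progression of step $d$. The MMSE is nonincreasing in $D$, and $\frac12-\frac2d>\frac13$. This proves Theorem 3. ∎

## VII. Conclusions

For Gaussian noise and estimators of fixed degree, the BABP denoiser is optimal exactly when polynomials cannot predict the commutator of the signal with the observation. Under a Poincaré inequality, this happens exactly when the cumulants of $\sqrt n\,S$ are invariant up to $o(n)$. The Hadamard example shows that freeness, delocalization and membership in an AMP universality class do not imply this optimality.

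Several questions are not settled here. Theorem 1 identifies the limit $D\to\infty$, but not the value of the error at each finite degree. It says nothing about degrees growing with $n$, and so does not address the strong form of the conjecture in [4]. Our arguments also use the Gaussian nature of the noise in (4), (7) and (10).

The estimator of Theorem 3 runs in polynomial time for each fixed accuracy, but its degree is far too large for practical use. It would be interesting to find an efficient version, and to know whether a product of two randomized Hadamard transforms restores universality.

## Appendix: Proof of Lemma 5

Put $\epsilon=10^{-6}$, and choose an integer $M$ with $\int_0^1(1-t^3)^M\,dt\le\epsilon$. Order the vertices of $\Gamma$ uniformly at random. Given $M$ disjoint sets of at most three vertices, none containing $u$, the probability that none of them entirely precedes $u$ is at most $\epsilon$. We take $d$ large enough in terms of $\epsilon$ and $M$ for the inequalities below.

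Call an edge $f$ *paired* if its block is a pair $\{f,f^*\}$. Then $\xi(f)=\xi(f^*)$. The two edges are disjoint, because $\xi$ is injective on each component. At most $6\,\mathrm{pen}\le3N$ edges are unpaired.

### 1. Most vertices have a partner

To each paired edge $f=\{u,w\}$ at $u$ associate the triple $T_f=\{w\}\cup f^*$. The vectors $\xi$ of this triple add up to $\xi_u$. Two given vertices lie together in at most six triples of $u$. Indeed, there are at most two choices for the third vertex, and three choices for $w$.

Let $p_u$ be the probability that some triple of $u$ precedes $u$. In any ordering, exactly $k$ of the vectors $\xi_u$ lie in the span of their predecessors. Thus
$$\sum_up_u\le k\le N/2. \tag{18}$$

Call a vertex *frequent for $u$* if it lies in at least $12M$ triples of $u$. A greedy selection then gives $M$ triples that contain it and are otherwise disjoint. Hence $p_u\ge\frac12-\epsilon$ if $u$ has a frequent vertex, and $p_u\ge\frac23-2\epsilon$ if it has two. If at least $\epsilon d$ triples of $u$ contain no frequent vertex, we can select $\epsilon d/(36M)\ge M$ disjoint ones, and $p_u\ge1-\epsilon$.

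Call $u$ *spoiled* if more than $\epsilon d$ of its edges are unpaired. There are at most $6N/(\epsilon d)\le\epsilon N$ spoiled vertices. Call $u$ *good* if some vertex $u^\circ$ lies in at least $(1-2\epsilon)d$ of its triples, and fix one such vertex.

Every unspoiled vertex has $p_u\ge\frac12-\epsilon$. If it is not good, it has either two frequent vertices or at least $\epsilon d$ triples with no frequent vertex. In both cases $p_u\ge\frac23-2\epsilon$. Let $N'$ be the number of unspoiled vertices that are not good. Then (18) gives
$$\Big(\frac12-\epsilon\Big)(1-\epsilon)N+\Big(\frac16-\epsilon\Big)N'\le\frac N2.$$
So $N'\le10\epsilon N$, and all but $11\epsilon N$ vertices are good.

### 2. Most partners differ by the same translation

For good $u$ set $a_u=\xi_u+\xi_{u^\circ}$. At least $(1-2\epsilon)d-1$ edges $f$ at $u$ satisfy $u^\circ\in f^*$. For a fixed vertex $t$, there are at most $2(d+2)$ pairs $(u,f)$ with $u\in f$ and $t\in f^*$. Hence at most two good vertices share the same $u^\circ$.

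Let $f=\{u,w\}$ have good endpoints, and suppose that $u^\circ$ and $w^\circ$ are distinct and both lie in $f^*$. Then $\xi(f)=\xi(f^*)$ gives $a_u=a_w$. The number of edges failing these conditions is at most
$$11\epsilon N(d+2)+(2\epsilon d+4)N\le28\epsilon dv.$$

Partition a component $G$ according to the value of $a_u$, with the vertices that are not good as singletons. If the largest part has size $v_0$, (G1) shows that at least $\frac d4(v-v_0)$ edges join different parts. Therefore $v-v_0\le112\epsilon v\le v/1000$. Denote by $a_G$ the common value of $a_u$ on the largest part.

### 3. There are boundedly many exceptions

Let $W_0$ be the span of the vectors $a_G$, and let $j=\dim W_0\le2$. Group the vertices into *fibers* according to their image in $W/W_0$. A fiber has at most eight vertices. Let $R$ be the set of vertices that are alone in their fiber. By the previous step, $R$ contains at most $v/1000$ vertices of each component.

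Let $q$ be the number of fibers, and let $k'$ be the dimension of the space of linear relations among their $q$ images. Put
$$\mathrm{exc}=\sum_{\text{fibers }\Phi,\ |\Phi|>2}\frac{|\Phi|-2}2.$$
We have $N-k=j+q-k'$ and $N/2-q=\mathrm{exc}-|R|/2$. The hypothesis $k+\mathrm{pen}\le N/2$ therefore implies
$$\mathrm{exc}+k'+\mathrm{pen}\le2+|R|/2. \tag{19}$$

Call a fiber *active* if it occurs in a relation among four distinct images. The span of these relations has a basis consisting of at most $k'$ of them. So there are at most $4k'$ active fibers.

The four images of the vertices of a paired block add up to zero. They are therefore either all distinct or equal in pairs. If one of the four vertices is in $R$, the images are distinct. Hence every neighbor of $R$ lies in an active fiber or is an endpoint of an unpaired edge. By (G2),
$$100|R|\le32k'+12\,\mathrm{pen}.$$
With (19) this gives $100|R|\le64+16|R|$, so $R$ is empty.

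Let $Q$ consist of the vertices in active fibers, the vertices in fibers of size greater than two, and the endpoints of unpaired edges. By (19),
$$|Q|\le8k'+6\,\mathrm{exc}+12\,\mathrm{pen}\le24.$$

### 4. The translation extends to every vertex

Each $u\notin Q$ lies in a fiber $\{u,\bar u\}$ of size two. Put $\tilde a_u=\xi_u+\xi_{\bar u}$. Let $f=\{u,w\}$ be an edge with $w\ne\bar u$. It is paired, and the four images in its block are equal in pairs, since the fiber of $u$ is not active. Consequently
$$f^*=\{\bar u,w^*\},\qquad\xi_{w^*}=\xi_w+\tilde a_u, \tag{20}$$
for some $w^*\ne w$ in the fiber of $w$.

If also $w\notin Q$, then $w^*=\bar w$. Thus $\tilde a_w=\tilde a_u$, and $\bar u,\bar w$ are adjacent. These two conclusions are immediate when $w=\bar u$.

For each component $G$, the graph $G\setminus Q$ is connected. Otherwise it would have a component $A$ with $|A|\le v/2$. By (G1) at least $d|A|/4$ edges leave $A$, whereas at most $24|A|$ can end in $Q$.

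It follows that $\tilde a_u$ takes a single value $a$ on $G\setminus Q$, and that the vertices $\bar u$ lie in a single component $G^*$. Any vertex $w$ of $G$ in $Q$ has a neighbor outside $Q$ and outside its own fiber. For this edge, (20) gives $w^*\in V(G^*)$ with $\xi_{w^*}=\xi_w+a$.

Hence $\xi(V(G))+a\subseteq\xi(V(G^*))$. Both sets have $v$ elements, so they are equal. If $G^*=G$, then $a\ne0$, because $\bar u\ne u$ and $\xi$ is injective on $G$. ∎
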